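\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LiP}{\mathrm{LiP}}
\newcommand{\LiPc}{\mathrm{LiP}^{\mathrm{c}}}
\newcommand{\sign}[2]{\{\![#1]\!\}_{#2}}
\newcommand{\knows}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\pf}[3]{#1\,{:}_{#2}^{#3}\,}
\newcommand{\ack}[1]{\langle#1\rangle}
\newcommand{\Kc}[1]{\mathtt{K}_{#1}}
\newcommand{\Sc}[1]{\mathtt{S}_{#1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\Kn}{\mathrm{Kn}}
\newcommand{\tok}{\mathrm{tok}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\view}{\mathrm{view}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
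\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Complexity of the Logic of Interactive Proofs\\
(Abstract and Concrete Knowledge Transfer)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer's Logic of interactive Proofs (LiP) has a concrete semantics, built from message histories with unforgeable signatures, and an abstract semantics, for which it is sound and complete. We study validity in both, for a fixed finite set of agents and the basic term language. Abstract validity is EXPTIME-complete. Concrete validity is $\Pi^1_1$-complete for three or more agents, $\Pi^0_1$-hard for two, and coNP-complete for one, the communication medium counting as an agent. Here unforgeability may mean either that a signer knows what she has signed or that she knew it before the signature was delivered. Thus, from two agents on, no recursively enumerable proof system is adequate for the concrete semantics. The proof turns nested signed acknowledgements into paths in a finite simplicial complex and uses their homotopy classes as registers.

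\medskip\noindent\textbf{Keywords\ } adequacy; constructive Kripke-semantics; Higman embedding; interactive proofs; loop contractibility; non-axiomatisability.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper is about how much of the intended semantics of the Logic of interactive Proofs (LiP) \cite{Kra} a proof system can capture, and at what cost.

\subsection{Motivation, Goal \& Problem}
\subsubsection{Motivation}
In LiP, the formula $\pf{M}{a}{\C}\phi$ says that the message $M$ can prove $\phi$ to the agent $a$ before the community $\C$. Kramer interprets it in two steps. He first \emph{constructs} an accessibility relation on histories of received messages, and bases his epistemic account of proofs on it. He then lists six properties of this relation and admits as an \emph{abstract} model every structure that has them. His Adequacy Theorem says that LiP is sound and complete for the abstract models, and from it he goes on to decidability \cite[Theorems~6 and~7, Corollary~5]{Kra}.

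\subsubsection{Goal}
We want to sharpen this metatheory in two ways: to replace decidability by an exact complexity class, and to settle whether adequacy can be had for the constructed relation, by adding axioms if necessary.

\subsubsection{Problem}
The concrete semantics looks tame. The language has no temporal operators and no quantifiers. Every formula $\pf{M}{a}{\C}\phi$ stays true as $a$ learns more, so along a chain of growing knowledge a given formula can detect only boundedly many changes in what is provable to $a$. An encoding of computations therefore cannot write an unbounded tape along such a chain. It also has to survive the insertion of arbitrarily many irrelevant messages.

\subsection{Solution \& Methodology}
\subsubsection{Solution}
We store information in homotopy classes, which such insertions do not change.

\subsubsection{Methodology}
We proceed in three steps.
\begin{enumerate}
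\item The proof modalities define operators that strip one round of signed acknowledgement from the knowledge of the communication medium.
\item A formula can require that states of knowledge be labelled with vertices of a simplicial complex, and that stripping one round move the label only within a simplex. Pairs of states then give paths, and loops below a common state are contractible.
\item A third agent lets the medium discard one of three states while retaining the other two. Thus a homotopy class can be handed from one triangle to the next, infinitely often.
\end{enumerate}
The idea of deriving undecidability in a distributed setting from contractibility is due to Gafni and Koutsoupias \cite{GK}; see also \cite{HR} and Section~\ref{sec:related}.

\subsection{Contribution \& Roadmap}
\subsubsection{Contribution}
For a fixed finite set $\A$ of agents including the medium, without application-specific terms, and with unforgeability as in Definition~\ref{def:concrete}, we prove the following bounds on validity.
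\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $|\A|=1$ & $|\A|=2$ & $|\A|\geq3$\\
\hline
abstract & \multicolumn{3}{c|}{EXPTIME-complete}\\
\hline
concrete & coNP-complete & $\Pi^0_1$-hard & $\Pi^1_1$-complete\\
\hline
\end{tabular}
\end{center}
So the concrete semantics has an adequate recursively enumerable proof system exactly when there is a single agent. For two agents we do not determine the exact degree.

\subsubsection{Roadmap}
Section~\ref{sec:lip} fixes the logic and states the theorems. Section~\ref{sec:groups} proves the concrete bounds for two and more agents. Section~\ref{sec:related} discusses earlier work. The appendices treat the abstract semantics and the single agent.

\section{The Logic of interactive Proofs (LiP)}\label{sec:lip}
\subsection{Syntactically}
\begin{definition}[Language, axioms and rules \cite{Kra}]
Fix a finite set $\A$ of agent names containing the communication medium, which we write $m$. With $a\in\A$, $\C\subseteq\A$ and $p$ a propositional variable, the messages and formulas are
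\begin{align*}
\M\ni M&::=a\mid\Kc{a}\mid\Sc{a}\mid(M,M)\mid\sign{M}{a},\\
\phi&::=p\mid\knows{a}{M}\mid\neg\phi\mid\phi\land\phi\mid\pf{M}{a}{\C}\phi.
\end{align*}
LiP is the least set of formulas that contains the classical tautologies and
\begin{itemize}
\item $\knows{a}{a}$, \quad $\knows{a}{M}\to\knows{a}{\sign{M}{a}}$, \quad $\knows{a}{\sign{M}{b}}\to\knows{a}{(M,b)}$,
\item $(\knows{a}{M}\land\knows{a}{M'})\leftrightarrow\knows{a}{(M,M')}$,
\item $\pf{M}{a}{\C}(\phi\to\psi)\to(\pf{M}{a}{\C}\phi\to\pf{M}{a}{\C}\psi)$,
\item $\pf{M}{a}{\C}\phi\to(\knows{a}{M}\to\phi)$ \quad(epistemic truthfulness),
\item $\pf{M}{a}{\C}\phi\to\neg\pf{M}{a}{\C}\neg\phi$ \quad(proof consistency),
\item $\pf{M}{a}{\C}\phi\to\pf{\sign{M}{a}}{b}{\C\cup\{a\}}(\knows{a}{M}\land\pf{M}{a}{\C}\phi)$ for $b\in\C\cup\{a\}$ \quad(peer review),
\item $\pf{M}{a}{\C\cup\C'}\phi\to\pf{M}{a}{\C}\phi$ \quad(group decomposition),
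\end{itemize}
and is closed under \emph{modus ponens}, necessitation for each proof modality, and \emph{antitonicity}: from $\knows{a}{M}\to\knows{a}{M'}$ infer $\pf{M'}{a}{\C}\phi\to\pf{M}{a}{\C}\phi$. We write $\vdash\phi$ for $\phi\in\LiP$.
\end{definition}

For $D\subseteq\M$, let $\cl_a(D)$ be the least superset of $D\cup\{a\}$ closed under pairing, unpairing, $M\mapsto\sign{M}{a}$, and $\sign{M}{b}\mapsto(M,b)$ for all $b$. Let $\sub(D)$ be the set of subterms of members of $D$, where $b$ counts as a proper subterm of $\sign{M}{b}$. A term is \emph{$a$-prime} if it is a constant other than $a$ or has the form $\sign{M}{b}$ with $b\neq a$. Let $\pr_a(D)$ be the set of $a$-primes in $\sub(D)$. We omit the braces around singletons.

\begin{fact}[Prime decomposition]\label{fact:prime}
$M\in\cl_a(D)$ if and only if $\pr_a(M)\subseteq\pr_a(D)$.
\end{fact}
\begin{proof}
The terms satisfying the right-hand side include $D\cup\{a\}$ and are closed under the four operations. Conversely, $\cl_a(D)$ includes $\sub(D)$, and every term is built from $a$ and its own $a$-prime subterms by pairing and $a$-signing.
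\end{proof}

\subsection{Semantically}
In both semantics, a state $s$ carries a set $\Kn_a(s)\subseteq\M$ for each agent, and there are relations $R_{M,a}^{\C}$ between states. The atom $\knows{a}{M}$ is true at $s$ if $M\in\Kn_a(s)$, and $\pf{M}{a}{\C}\phi$ is true at $s$ if $\phi$ is true at all $R_{M,a}^{\C}$-successors of $s$. A valuation assigns arbitrary sets of states to the variables.

\subsubsection{Concretely}
\begin{definition}[Concrete semantics]\label{def:concrete}
A \emph{history} $s$ is a finite sequence of events $a\,?\,M$, read ``$a$ receives $M$''. For $a\neq m$ let $D_a(s)$ be the set of messages that $a$ receives in $s$, and let $D_m(s)$ be the set of messages that anybody receives in $s$. Put $\Kn_a(s):=\cl_a(D_a(s))$. A history $s$ is
\begin{itemize}
\item \emph{attributable} if $N\in\Kn_b(s)$ whenever $\sign{N}{b}\in\sub(D_m(s))$;
\item \emph{causal} if $N\in\Kn_b(s')$ whenever $s'\cdot(a\,?\,M)$ is an initial segment of $s$ and $\sign{N}{b}\in\sub(M)$.
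\end{itemize}
The state space $\St$ is any set of attributable histories that contains all causal ones. On $\St$, let $s\leq_a s'$ mean $\Kn_a(s)\subseteq\Kn_a(s')$, let $\leq_{\C}$ be the reflexive transitive closure of $\bigcup_{a\in\C}{\leq_a}$, and put
\[
s\mathrel{R_{M,a}^{\C}}s'\quad\text{:iff}\quad s\leq_{\C\cup\{a\}}s'\text{ and }M\in\Kn_a(s').
\]
$\LiPc$ is the set of formulas true at all $s\in\St$ under all valuations.
\end{definition}

This is the relation of \cite[Definition~3]{Kra}. There it ends with a further step that preserves $\Kn_a$, which $\leq_{\C\cup\{a\}}$ absorbs.

\begin{remark}[Unforgeability]
The unforgeability clause of \cite[Definition~3]{Kra} asks for a segment of the history in which nobody but the signer knows the signature. Taken literally, it is met by the empty segment. What the proofs in \cite{Kra} use is \emph{message attribution},
\begin{equation}\label{eq:attr}
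\knows{a}{\sign{N}{b}}\to\knows{b}{N},
\end{equation}
which is also a theorem of LiP \cite[Theorem~2.20]{Kra}. By Fact~\ref{fact:prime}, all instances of \eqref{eq:attr} hold at a history exactly when it is attributable. So attributability is the weakest reading under which LiP is sound, while causality says that no signature is delivered before its signer could have made it. The next lemma shows that these readings, and all between them, give the same logic.
\end{remark}

Call a family $(D_a)_{a\in\A}$ of finite sets of messages \emph{admissible} if $D_a\subseteq D_m$ for all $a$, and $N\in\cl_b(D_b)$ whenever $\sign{N}{b}\in\sub(D_m)$. Every constant family is admissible.

\begin{lemma}[Realisation]\label{lem:real}
For every admissible family there are infinitely many causal histories $s$ with $\Kn_a(s)=\cl_a(D_a)$ for all $a$. Consequently, $\LiPc$ does not depend on the choice of $\St$.
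\end{lemma}
\begin{proof}
List the events $a\,?\,M$ with $a\in\A$ and $M\in\sub(D_a)$ in order of increasing size of $M$. This gives the required sets $\Kn_a$. If $\sign{N}{b}$ is a subterm of a delivered $M$, then $\pr_b(N)\subseteq\sub(D_b)$ by admissibility and Fact~\ref{fact:prime}. These primes are smaller than $M$, so $b$ has already received them and knows $N$. Thus the history is causal. Appending events $m\,?\,m$ gives infinitely many.

The family $(D_a(s))_a$ of an attributable history is admissible. So all choices of $\St$ realise the same tuples $(\Kn_a)_a$, each countably infinitely often. Any two choices are therefore related by a bijection that preserves every $\Kn_a$, and hence every relation.
\end{proof}

From now on, $\St$ is the set of causal histories.

\subsubsection{Abstractly}
\begin{definition}[Abstract semantics {\cite[Definition~4]{Kra}}]
An \emph{abstract model} has a non-empty set of states, $\cl_a$-closed sets $\Kn_a(w)$, a valuation, and relations such that, for $b\in\C\cup\{a\}$:
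\begin{enumerate}
\item[(A1)] if $w\mathrel{R_{\sign{M}{a},b}^{\C\cup\{a\}}}w'$ then $M\in\Kn_a(w')$;
\item[(A2)] if $M\in\Kn_a(w)$ then $w\mathrel{R_{M,a}^{\C}}w$;
\item[(A3)] $R_{M,a}^{\C}$ is serial;
\item[(A4)] if $w\mathrel{R_{\sign{M}{a},b}^{\C\cup\{a\}}}w'\mathrel{R_{M,a}^{\C}}w''$ then $w\mathrel{R_{M,a}^{\C}}w''$;
\item[(A5)] if $\C\subseteq\C'$ then $R_{M,a}^{\C}\subseteq R_{M,a}^{\C'}$;
\item[(A6)] if $M\in\Kn_a(w)$ implies $M'\in\Kn_a(w)$ for all $w$, then $R_{M,a}^{\C}\subseteq R_{M',a}^{\C}$.
\end{enumerate}
\end{definition}

We impose (A1) for each $b$ separately, as peer review requires. As in the canonical model of \cite[Appendix~A]{Kra}, the premise of (A6) ranges over the states of the model, and $\Kn_a(w)$ need not be finitely generated. LiP is sound and complete for these models \cite[Theorem~6]{Kra}; our proofs use only soundness.

The concrete models are abstract models. Indeed (A1) follows from \eqref{eq:attr}, (A3) follows by realising the constant family $D_m(s)\cup\{M\}$, and the rest is immediate. Hence $\LiP\subseteq\LiPc$.

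\subsection{Main results}
\begin{theorem}[Abstract validity]\label{thm:abstract}
For every fixed $\A$, LiP is $\mathrm{EXPTIME}$-complete, and every $\phi\notin\LiP$ fails in an abstract model with $2^{O(|\phi|)}$ states.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:abstract}.
\end{proof}

\begin{theorem}[Concrete validity]\label{thm:concrete}
The set $\LiPc$ is
\begin{enumerate}
\item $\mathrm{coNP}$-complete if $|\A|=1$;
\item $\Pi^0_1$-hard under many-one reductions if $|\A|=2$;
\item $\Pi^1_1$-complete under many-one reductions if $|\A|\geq3$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:single}, Section~\ref{sec:two} and Section~\ref{sec:three}, respectively.
\end{proof}

\begin{corollary}[The limit of adequacy]
For every $\A$, $\LiP\subsetneq\LiPc$. There is a proof system with a recursively enumerable set of theorems that is sound and complete for the concrete semantics if and only if $|\A|=1$. If $|\A|\geq3$, then no arithmetical set of additional axioms makes LiP adequate for it.
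\end{corollary}
\begin{proof}
The formula $\knows{m}{\Kc{m}}\to\pf{m}{m}{\emptyset}\knows{m}{\Kc{m}}$ is concretely valid, but fails at the states $(v,0)$ of the abstract model in Appendix~\ref{app:lower}. A $\Pi^0_1$-hard set is not recursively enumerable, while a decidable set can serve as its own set of axioms. Finally, the closure of an arithmetical set under the rules of LiP is arithmetical.
\end{proof}

\section{Group elements from interactive proofs}\label{sec:groups}
Throughout this section, $b$ is an agent other than $m$, and ``satisfiable'' refers to the concrete semantics.

\subsection{The medium's view}
For finite $D$ put $[D]:=\pr_m(D)$. The set $\X$ of all such sets, called \emph{views}, contains $\emptyset$ and is closed under finite unions. Put $\view(s):=[D_m(s)]$. By Fact~\ref{fact:prime}, $s\leq_m s'$ if and only if $\view(s)\subseteq\view(s')$. By Lemma~\ref{lem:real}, every view is the view of some state. For $x\in\X$ define
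\[
x|_b:=\pr_b(\{N\mid\sign{N}{b}\in x\}),\qquad \partial_b x:=[\,x|_b\,].
\]
Informally, $\partial_b x$ is what $m$ knows that $b$ knows that $m$ knows. Each member of $\partial_b x$ is a proper subterm of a member of $x$. Hence
\begin{equation}\label{eq:d}
\partial_b(x\cup y)=\partial_b x\cup\partial_b y,\qquad \partial_b x\subseteq x,\qquad \partial_b^{\,j}x=\emptyset\ \text{ for large }j,
\end{equation}
and in particular $\partial_b$ is monotone. Let $\ack{b}M:=\sign{\sign{M}{m}}{b}$ be $b$'s \emph{acknowledgement} of $M$. Then $[\ack{b}M]=\{\ack{b}M,b\}\cup[M]$. Since $\sign{M}{m}$ is $b$-prime, we get
\begin{equation}\label{eq:ack}
\partial_b[\ack{b}M]=[M],\qquad \partial_b[\ack{c}M]=\partial_b[M]\quad\text{for }c\notin\{b,m\}.
\end{equation}

\begin{lemma}[Navigation]\label{lem:nav}
Let $s,s'\in\St$.
\begin{enumerate}
\item $s\leq_{\{m,b\}}s'$.
\item There are $s_1,s_2$ with $s\leq_m s_1\leq_b s_2\leq_m s'$ if and only if $\partial_b\view(s)\subseteq\view(s')$.
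\end{enumerate}
\end{lemma}
\begin{proof}
For (1), if $s_0\cdot(a\,?\,M)$ is causal, then so are $s_0\cdot(m\,?\,M)$ and $s_0$, and
\[
s_0\cdot(a\,?\,M)\ \leq_m\ s_0\cdot(m\,?\,M)\ \leq_b\ s_0.
\]
So from $s$ we can reach the empty history, which is $\leq_m s'$.

For (2), put $x:=\view(s)$, and first let $s_1,s_2$ be given. If $\sign{N}{b}\in x$, then $N\in\Kn_b(s_1)\subseteq\Kn_b(s_2)$, because $s_1$ is attributable. So $x|_b\subseteq\sub(D_b(s_2))\subseteq\sub(D_m(s_2))$, whence $\partial_b x\subseteq\view(s_2)\subseteq\view(s')$.

Conversely, put $D_b:=x|_b$ and $D_a:=\sub(x)$ for $a\neq b$. This family is admissible: the agents $a\neq b$ know all subterms, and any $\sign{N}{b}\in\sub(x)$ lies in $x$, so that $\pr_b(N)\subseteq D_b$. Let $s_1$ realise it, and let $s_2$ realise the constant family $x|_b$. Then $\view(s_1)=x$, $\Kn_b(s_1)=\Kn_b(s_2)$ and $\view(s_2)=\partial_b x$.
\end{proof}

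Write $\Box_a\phi$ for $\pf{a}{a}{\emptyset}\phi$; this is the box of $\leq_a$. Under a valuation, a formula \emph{defines} $Y\subseteq\X$ if it is true exactly at the states whose view is in $Y$. An \emph{upset} is a subset of $\X$ that is upward closed under inclusion.

\begin{lemma}[Definability]\label{lem:def}\
\begin{enumerate}
\item For a variable $p$, $\Box_m p$ defines an upset, and every upset is so defined under a suitable valuation of $p$.
\item For an $m$-prime $M$, $\knows{m}{M}$ defines the upset $\{x\mid M\in x\}$.
\item If $\phi$ defines $Y$, then $\Box_m\Box_b\Box_m\phi$ defines the set of those $x$ for which every view $y\supseteq\partial_b x$ is in $Y$. If $Y$ is an upset, this is the upset $\{x\mid\partial_b x\in Y\}$.
\item If $\phi$ defines $Y$, then $\pf{m}{m}{\{b\}}\phi$ is true, at any state, if and only if $Y=\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
To obtain a given upset in (1), make $p$ true at the states whose view lies in it. Item (2) is Fact~\ref{fact:prime}, and (3) and (4) restate Lemma~\ref{lem:nav}.
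\end{proof}

\subsection{Topological explication}
Put $g:=\partial_b$. We use the four constants $\Kc{m},\Sc{m},\Kc{b},\Sc{b}$ as \emph{tokens} $t_i$, indexed by $i\in\Z_4$, and put $\tok(x):=\{i\mid t_i\in x\}$. Simplicial complexes always contain the empty simplex. A point of a geometric realisation $|\cdot|$ is identified with its vector of barycentric coordinates.

\begin{definition}[Carriers and labellings]
A \emph{carrier} $\Delta$ is a family of finite simplicial complexes $\Delta_J$, for $J\subseteq\Z_4$, such that $\Delta_J$ is a subcomplex of $\Delta_{J'}$ whenever $J\subseteq J'$. Let $V$ be the vertex set of $\Delta_{\Z_4}$. A \emph{$\Delta$-labelling} consists of upsets $Z$ and $Q_v$, for $v\in V$, such that, with $Q:=\bigcup_v Q_v$:
\begin{enumerate}
\item[(L1)] $\emptyset\notin Q$;
\item[(L2)] if $x\notin Z$ and $g^2x\notin Q$, then $\{v\mid x\in Q_v\}$ is a simplex of $\Delta_{\tok(x)}$.
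\end{enumerate}
A view $x$ is \emph{deep} if $gx\in Q$.
\end{definition}

The deep views form an upset. Condition (L1) says $Q\neq\X$, and (L2) says that a certain Boolean combination of $Z$, the $Q_v$, the token upsets and $\{x\mid g^2x\in Q\}$ equals $\X$. So by Lemma~\ref{lem:def} we can compute from $\Delta$ a formula stating that given variables define a $\Delta$-labelling.

\begin{lemma}[From labellings to paths]\label{lem:paths}
Given a $\Delta$-labelling, one can assign a vertex $\lambda(x)$ to each deep $x$, and an edge path $\gamma(x,y)$ from $\lambda(x)$ to $\lambda(y)$ in $\Delta_{\tok(x\cup y)}$ to each pair of deep $x,y$ with $x\cup y\notin Z$, so that the following holds. If $x_0,\dots,x_n=x_0$ are deep and included in a view $z\notin Z$, then the loop $\gamma(x_0,x_1)\cdots\gamma(x_{n-1},x_n)$ is null-homotopic in $\Delta_{\tok(z)}$.
\end{lemma}
\begin{proof}
\emph{Labels.} By \eqref{eq:d} and (L1), there are $d_v(x)\in\N$ such that $g^jx\in Q_v$ if and only if $j<d_v(x)$. Put $d(x):=\max_v d_v(x)$. These functions are monotone, $d(gx)\geq d(x)-1$, and $x$ is deep if and only if $d(x)\geq2$. For deep $x$ choose $\lambda(x)$ with $d_{\lambda(x)}(x)=d(x)$. We claim:
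\begin{quote}
$(*)$ If $x\notin Z$ is deep, then the vertices $\lambda(y)$, for all deep $y$ with $gx\subseteq y\subseteq x$, lie in one simplex of $\Delta_{\tok(x)}$.
\end{quote}
Indeed, $x':=g^{d(x)-2}x$ is included in $x$, so $x'\notin Z$, and $g^2x'\notin Q$. By (L2),
\[
\{v\mid d_v(x)\geq d(x)-1\}=\{v\mid x'\in Q_v\}
\]
is a simplex of $\Delta_{\tok(x')}\subseteq\Delta_{\tok(x)}$. It contains each $\lambda(y)$ in question, because
\[
d_{\lambda(y)}(x)\geq d_{\lambda(y)}(y)=d(y)\geq d(gx)\geq d(x)-1.
\]

\emph{Paths.} Call two deep views $x,y$ \emph{adjacent} if $gx\subseteq y\subseteq x$ or $gy\subseteq x\subseteq y$. For deep $x$ and any $y$, the views $x\cup g^jy$ and $x\cup g^{j+1}y$ are adjacent by \eqref{eq:d}. Letting $j$ descend from a large value to $0$ gives a walk from $x$ to $x\cup y$. If $y$ is deep, we continue symmetrically from $x\cup y$ to $y$. All views on this walk are included in $x\cup y$. If $x\cup y\notin Z$, then by $(*)$ their labels form an edge path in $\Delta_{\tok(x\cup y)}$, possibly with repeated vertices. This is $\gamma(x,y)$.

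\emph{Contraction.} The loop in the statement consists of the labels of a closed walk $y_0,\dots,y_l=y_0$ of deep views included in $z$. Put
\[
y_{i,j}:=y_i\cup g^jz.
\]
These views are deep and included in $z$, so they lie outside $Z$. Suppose $gy_i\subseteq y_{i+1}\subseteq y_i$; the other case is symmetric. By \eqref{eq:d}, the four views $y_{i,j}$, $y_{i+1,j}$, $y_{i,j+1}$, $y_{i+1,j+1}$ lie between $gy_{i,j}$ and $y_{i,j}$. By $(*)$, their labels lie in one simplex of $\Delta_{\tok(z)}$. Since simplices are convex, the loops $(\lambda(y_{i,j}))_i$ and $(\lambda(y_{i,j+1}))_i$ are freely homotopic in $\Delta_{\tok(z)}$. For $j=0$ the loop is constant, and for large $j$ it is the given one.
\end{proof}

For the converse we need an infinite supply of independent messages. Let $e_n$ be the right-nested tuple of $n+1$ copies of $t_{n\bmod4}$, and for $j\geq1$ let $E_{n,j}:=\ack{b}^je_n$. These terms are pairwise distinct $m$-primes. By \eqref{eq:ack} and monotonicity,
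\begin{equation}\label{eq:lip}
E_{n,j+1}\in x\quad\text{implies}\quad E_{n,j}\in gx.
\end{equation}

\begin{lemma}[From maps to labellings]\label{lem:maps}
Let $\Sigma$ be a locally finite simplicial complex whose vertices are natural numbers. Let $\mu:|\Sigma|\to|\Delta_{\Z_4}|$ be continuous, with $\mu(|\sigma|)\subseteq|\Delta_{\sigma\bmod4}|$ for every $\sigma\in\Sigma$. Let $\supp(x)$ be the set of vertices $n$ of $\Sigma$ with $E_{n,1}\in x$. Then there is a $\Delta$-labelling with
\[
Z=\{x\mid\supp(x)\notin\Sigma\}
\]
such that, for each vertex $n$, the view $[P_n]$ is deep for some term $P_n$ of the form $E_{n,j}$.
\end{lemma}
\begin{proof}
For each non-empty $\sigma\in\Sigma$, uniform continuity gives $\varepsilon_\sigma>0$ such that, if $\xi,\xi'\in|\sigma|$ and $\|\xi-\xi'\|_1\leq\varepsilon_\sigma$, then $\mu(\xi)$ and $\mu(\xi')$ differ by less than $1/\#V$ in every coordinate. Each vertex lies in finitely many simplices, so we can choose integers $N_n\geq1$ with
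\[
\sum_{n\in\sigma}4/N_n\leq\varepsilon_\sigma\qquad\text{for all non-empty }\sigma\in\Sigma.
\]
For a view $x$, define a vector $u(x)$, indexed by the vertices of $\Sigma$, by
\[
u_n(x):=\#\{j\geq1\mid E_{n,j}\in x\}/N_n.
\]
It is monotone in $x$, its support is $\supp(x)$, and $u_n(gx)\geq u_n(x)-1/N_n$ by \eqref{eq:lip}. For $\xi\in|\Sigma|$ choose a vertex $\ell(\xi)$ whose coordinate in $\mu(\xi)$ is at least $1/\#V$. Put
\[
Q_v:=\{x\mid\text{some }\xi\in|\Sigma|\text{ has }\xi\leq u(x)\text{ coordinatewise and }\ell(\xi)=v\}.
\]
The sets $Q_v$ and $Z$ are upsets, and (L1) holds because $u(\emptyset)=0$.

For (L2), let $\sigma:=\supp(x)\in\Sigma$ and $g^2x\notin Q$. If $x\notin Q$, the set in (L2) is empty. So fix $\xi_0\in|\Sigma|$ with $\xi_0\leq u(x)$. The vector $u(g^2x)$ is supported in $\sigma$. Its sum is less than $1$, since otherwise normalising it would show $g^2x\in Q$. Hence $\|u(x)\|_1<1+\varepsilon_\sigma/2$. Every $\xi\in|\Sigma|$ with $\xi\leq u(x)$ lies in $|\sigma|$ and satisfies
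\[
\|u(x)-\xi\|_1=\|u(x)\|_1-1<\varepsilon_\sigma/2.
\]
So $\|\xi-\xi_0\|_1\leq\varepsilon_\sigma$, and $\ell(\xi)$ has a positive coordinate in $\mu(\xi_0)$. Thus $\{v\mid x\in Q_v\}$ is included in the support of $\mu(\xi_0)$, which is a simplex of $\Delta_{\sigma\bmod4}$. Since $t_{n\bmod4}$ is a subterm of $E_{n,1}$, we have $\sigma\bmod4\subseteq\tok(x)$. This proves (L2).

Finally, put $P_n:=E_{n,N_n+1}$. Then $g[P_n]=[E_{n,N_n}]$ has $u_n=1$, so it lies in $Q$.
\end{proof}

\subsection{Group-theoretic explication}
Suppose given a finite presentation of a group $\Gamma$, an element $\omega\in\Gamma$, free groups $F$ and $F'$ of finite rank, and homomorphisms $\iota_1,\iota_2:F\to\Gamma$ and $\iota_3:F'\to\Gamma$. The element $\omega$ and the images of the generators are given as words. We build a carrier from these \emph{group data}.
\begin{itemize}
\item $\Delta_\emptyset$ has no vertex, and $\Delta_{\{i\}}$ is a single vertex $o_i$.
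\item $\Delta_{\{i,j\}}$ is an arc between $o_i$ and $o_j$ with oriented circles attached at its midpoint. There is one circle for each generator of $F$ if $j=i\pm1$, and one for each generator of $F'$ if $j=i+2$. A path from one end to the other is homotopic, relative to its endpoints, to one that goes to the midpoint, spells a unique element of the free group, and goes on. We call this element the \emph{value} of the path. Every element is a value.
\item Each three-element subset of $\Z_4$ is $\{i,i+1,i+2\}$ for a unique $i$. The union of its three edge complexes is a graph. Its fundamental group at $o_i$ is free on the triangle $\tau=o_io_{i+1}o_{i+2}o_i$ and the circles, each joined to $o_i$ by the initial part of $\tau$. To obtain $\Delta_{\{i,i+1,i+2\}}$, attach at $o_i$ a new copy of the presentation complex of $\Gamma$. Then attach one disc for each of these free generators, equating $\tau$ with $\omega^{-1}$, and the circles on the first, second and third side with their images under $\iota_1$, $\iota_2$ and $\iota_3$, respectively.
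\item $\Delta_{\Z_4}$ is the union of all these complexes.
\end{itemize}
All discs are attached along edge paths, so two barycentric subdivisions make the whole family simplicial. The construction is effective.

\begin{fact}[Triangle law]\label{fact:triangle}
Let paths $o_i\to o_{i+1}$, $o_{i+1}\to o_{i+2}$ and $o_{i+2}\to o_i$ in the respective edge complexes have values $f,f',f''$. Their concatenation is null-homotopic in $\Delta_{\{i,i+1,i+2\}}$ if and only if $\iota_1(f)\,\iota_2(f')\,\iota_3(f'')=\omega$.
\end{fact}
\begin{proof}
In the graph, the loop represents $ff'f''\tau$, with each factor read on its own side. Each of the last discs eliminates one free generator. So the fundamental group of $\Delta_{\{i,i+1,i+2\}}$ is $\Gamma$, and the loop represents $\iota_1(f)\iota_2(f')\iota_3(f'')\omega^{-1}$ in it.
\end{proof}

We use the following classical results; see \cite{LS}.
\begin{enumerate}
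\item[(G1)] In the free group on $\alpha,\beta$, the elements $\beta_n:=\alpha^{-n}\beta\alpha^n$, for $n\in\N$, freely generate a subgroup.
\item[(G2)] If $B$ is a subgroup of $G$, then $G$ embeds in $\langle G,r\mid r^{-1}yr=y\ (y\in B)\rangle$. There, $G\cap r^{-1}Gr=B$, and an element of $G$ commutes with $r$ only if it lies in $B$ (Britton's lemma).
\item[(G3)] Every finitely generated group with a recursively enumerable set of defining relations embeds in a finitely presented group (Higman \cite{Hig}).
\end{enumerate}

\subsection{Two agents: one triangle}\label{sec:two}
\begin{proof}[Proof of Theorem~\ref{thm:concrete}(2)]
Let $I\subseteq\N$ be $\Sigma^0_1$-complete. Apply (G2) to the free group on $\alpha,\beta$ and $B:=\langle\beta_n\mid n\in I\rangle$, and embed the result in a finitely presented group $\Gamma$ by (G3). By (G1) and (G2), the commutator $\omega_n$ of $r$ and $\beta_n$ is trivial in $\Gamma$ if and only if $n\in I$.

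Let $\Delta$ be the carrier for $\Gamma$ and $\omega_n$, with $F$ and $F'$ trivial. By Lemma~\ref{lem:def}, we can compute from $n$ a formula $\theta_n$ saying that its variables define a $\Delta$-labelling with $Z=\emptyset$, and that for $i=0,1,2$ there is a deep view $y_i$ with $\tok(y_i)\subseteq\{i\}$.

Suppose $\theta_n$ is satisfied. Apply Lemma~\ref{lem:paths} to $y_0,y_1,y_2$ and $z:=y_0\cup y_1\cup y_2$. We have $\lambda(y_i)=o_i$, since $\gamma(y_i,y_i)$ lies in $\Delta_{\{i\}}$. The three connecting paths lie in the three edge complexes and form a null-homotopic loop in $\Delta_{\{0,1,2\}}$. So $\omega_n=1$ by Fact~\ref{fact:triangle}.

Conversely, let $\omega_n=1$, and let $\Sigma$ be the full triangle on $\{0,1,2\}$. Map its sides to the three arcs. By Fact~\ref{fact:triangle}, this extends to a map $\mu$ as in Lemma~\ref{lem:maps}. The resulting labelling has $Z=\emptyset$, and $y_i:=[P_i]$ are as required.

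Hence $n\notin I$ if and only if $\neg\theta_n\in\LiPc$.
\end{proof}

\subsection{Three agents: an infinite strip}\label{sec:three}
Now let $c\notin\{m,b\}$ be a third agent, and put $h:=\partial_c$. Indices of tokens, of the vertices $o_i$, of the complexes $\Delta_J$ and of the sets $Y_i$ below are read modulo $4$.

\begin{proposition}[Infinite runs]\label{prop:run}
Let $|\A|\geq3$. From group data one can compute a formula that is satisfiable if and only if there are $f_0,f_1,\ldots\in F$ with
\begin{equation}\label{eq:run}
\iota_1(f_n)\,\iota_2(f_{n+1})\in\omega\,\iota_3(F')\qquad\text{for all }n\in\N.
\end{equation}
\end{proposition}
\begin{proof}
Let $\Delta$ be the carrier of the data. The formula says that some of its variables define a $\Delta$-labelling, and that eight more define sets $Y_i$, for $i\in\Z_4$, each as the difference of two upsets, such that $Y_0\neq\emptyset$ and every $z\in Y_i$ satisfies:
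\begin{enumerate}
\item[(R1)] $z\notin Z$ and $\tok(z)\subseteq\{i,i+1,i+2\}$;
\item[(R2)] $hgz$ is deep and $\tok(hgz)\subseteq\{i+1\}$;
\item[(R3)] $hhz$ is deep and $\tok(hhz)\subseteq\{i+2\}$;
\item[(R4)] $hz\subseteq z'$ for some $z'\in Y_{i+1}$.
\end{enumerate}
Lemma~\ref{lem:def}, for $b$ and for $c$, provides such a formula. Conditions (R1)--(R3) are Boolean combinations of iterated preimages of definable upsets. If $\psi$ defines $Y_{i+1}$, then $\neg\Box_m\Box_c\Box_m\neg\psi$ expresses (R4).

\emph{From a model to a sequence.} By (R4), choose $z_n\in Y_n$ with $hz_n\subseteq z_{n+1}$ for all $n\in\N$. Put $x_n:=hgz_n$ and $y_n:=hhz_n$. These views are deep, and by \eqref{eq:d}
\[
x_n\cup y_n\subseteq hz_n\subseteq z_n\cap z_{n+1}.
\]
By (R2), (R3) and Lemma~\ref{lem:paths}, $\gamma(x_n,y_n)$ is a path from $o_{n+1}$ to $o_{n+2}$ in $\Delta_{\{n+1,n+2\}}$. Let $f_n\in F$ be its value. The four views $x_n,y_n,x_{n+1},y_{n+1}$ are included in $z_{n+1}$. So by (R1) and Lemma~\ref{lem:paths}, the loop
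\[
\gamma(x_n,y_n)\,\gamma(y_n,x_{n+1})\,\gamma(x_{n+1},y_{n+1})\,\gamma(y_{n+1},x_n)
\]
is null-homotopic in $\Delta_{\{n+1,n+2,n+3\}}$. Its second factor lies in $\Delta_{\{n+2\}}$ and is therefore constant. Its fourth factor runs from $o_{n+3}$ to $o_{n+1}$ in $\Delta_{\{n+1,n+3\}}$. Fact~\ref{fact:triangle} gives \eqref{eq:run}.

\emph{From a sequence to a model.} Choose $f''_n\in F'$ with $\iota_1(f_n)\iota_2(f_{n+1})\iota_3(f''_n)=\omega$. Let $\Sigma$ consist of the triangles $\{n,n+1,n+2\}$, for $n\in\N$, and their faces. Map the vertex $n$ to $o_n$, the edge from $n$ to $n+1$ to a path of value $f_n$, and the edge from $n+2$ to $n$ to a path of value $f''_n$. By Fact~\ref{fact:triangle}, this extends over the triangles to a map $\mu$ as in Lemma~\ref{lem:maps}. Take the labelling and the terms $P_n$ from that lemma, and put
\[
z_n:=[P_n]\cup[\ack{b}\ack{c}P_{n+1}]\cup[\ack{c}\ack{c}P_{n+2}],\qquad Y_i:=\{z_n\mid n\equiv i\bmod4\}.
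\]
We have $\supp(z_n)=\{n,n+1,n+2\}$, and $\tok(z_n)$ is this set modulo $4$. This gives (R1). It also shows that the $z_n$ are pairwise incomparable. So $Y_i$ is the difference of two upsets: the views that include a member of $Y_i$, and those that properly include one.

No $P_n$ contains a signature of $c$, so $h[P_n]=hg[P_n]=\emptyset$. By \eqref{eq:d} and \eqref{eq:ack},
\begin{align*}
hz_n&=[P_{n+1}]\cup[\ack{c}P_{n+2}], & hhz_n&=[P_{n+2}],\\
gz_n&=g[P_n]\cup[\ack{c}P_{n+1}]\cup g[P_{n+2}], & hgz_n&=[P_{n+1}].
\end{align*}
The right column gives (R3) and (R2). The first equation gives $hz_n\subseteq z_{n+1}$, which is (R4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concrete}(3)]
\emph{Upper bound.} The set $\St$ and the atoms $\knows{a}{M}$ are decidable, and the relations $R_{M,a}^{\C}$ are uniformly recursively enumerable. A formula is satisfiable if and only if there is an assignment of subsets of $\St$ to its subformulas that obeys the truth clauses and gives the formula itself a non-empty set. This condition is $\Sigma^1_1$.

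\emph{Lower bound.} By Kleene's normal form \cite[Chapter~16]{Rog}, there is a uniformly recursive sequence of trees $T_e\subseteq\N^{*}$ such that the set of $e$ for which $T_e$ has an infinite branch is $\Sigma^1_1$-complete. We may assume that each $T_e$ contains the root and its child $(0)$. Code the nodes of the disjoint union of the trees effectively by distinct natural numbers.

Let $F$ be free on $\alpha,\beta$. An \emph{edge} of $T_e$ is a pair $(\beta_\nu,\beta_{\nu'})\in F\times F$ where $\nu'$ is a child of $\nu$ in $T_e$. Let $\omega_e$ be the edge from the root of $T_e$ to $(0)$, and put
\[
B:=\langle\,\omega_e^{-1}\eta\mid e\in\N,\ \eta\text{ an edge of }T_e\,\rangle\leq F\times F.
\]
Apply (G2) to $G:=F\times F$ and $B$. It suffices to impose the relations for the displayed generators of $B$, so by (G3) the result embeds in a finitely presented group $\Gamma$. Put $\iota_1(f):=(f,1)$ and $\iota_2(f):=(1,f)$, and let $\iota_3$ map the free group $F'$ of rank $4$ onto $r^{-1}Gr$. These data do not depend on $e$, and a word for $\omega_e$ is computable from $e$. Since $G\cap r^{-1}Gr=B$, condition \eqref{eq:run} for $\omega:=\omega_e$ reads
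\begin{equation}\label{eq:coset}
(f_n,f_{n+1})\in\omega_eB\qquad\text{for all }n\in\N.
\end{equation}
By Proposition~\ref{prop:run}, it remains to show that \eqref{eq:coset} has a solution if and only if $T_e$ has an infinite branch.

A branch $\nu_0,\nu_1,\ldots$ gives the solution $f_n:=\beta_{\nu_n}$. Conversely, take a solution. By (G1), there is a homomorphism $\rho$, defined on the subgroup generated by the $\beta_{\nu'}$ for non-root nodes $\nu'$, that sends $\beta_{\nu'}$ to $\beta_\nu$ for the parent $\nu$ of $\nu'$. The pairs $(\rho(f),f)$ form a subgroup containing all edges. Hence each $f_n$ is a word in the $\beta_\nu$, and $f_n=\rho(f_{n+1})$.

Consider the total exponent of the generators $\beta_\nu$ with $\nu$ in $T_e$. It is $0$ in the first component of each generator of $B$, and $1$ in the first component of $\omega_e$. So it is $1$ in $f_0$, and some $\beta_\nu$ with $\nu$ in $T_e$ occurs in the reduced word of $f_0$. Whenever $\beta_\nu$ occurs in the reduced word of $f_n=\rho(f_{n+1})$, the generator of some child of $\nu$ occurs in that of $f_{n+1}$. Iterating this gives an infinite branch of $T_e$.
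\end{proof}

\section{Related work}\label{sec:related}
\subsection{Logics of interactive proofs}
The closest work is \cite{Kra}. Its adequacy theorem, like that of its non-monotonic variant \cite{KraNM}, is about the abstract models. We know of no earlier classification of the concrete validities. The probabilistic logic of the same name in \cite{LOS} is a different system.

The finite-model property, with an exponential bound, and decidability are stated in \cite[Theorem~7, Corollary~5]{Kra}. The argument there uses minimal filtration, which need not preserve transitivity conditions such as (A4), so we do not rely on it. An EXPTIME lower bound is asserted in \cite[Section~4.2.3]{Kra} on the ground that the concrete relation involves the relation of common knowledge. No reduction is given, and no matching upper bound. Theorem~\ref{thm:abstract} supplies both.

\subsection{Techniques}
Gafni and Koutsoupias \cite{GK} and Herlihy and Rajsbaum \cite{HR} reduce loop contractibility to the solvability of distributed tasks. Section~\ref{sec:two} adapts their idea, and carriers and the approximation in Lemma~\ref{lem:maps} are in the tradition of \cite{HS}. What we add is that the proof modalities can enforce the required continuity (Lemma~\ref{lem:paths}), and that infinitely many contractions can be chained (Proposition~\ref{prop:run}). The use of (G2) with (G3) is Higman's device of benign subgroups \cite{Hig}.

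Lemma~\ref{lem:nav} reflects the familiar facts that asynchronous messages create no common knowledge and that nested knowledge needs message chains \cite{CM,HM}. Parikh and Krasucki \cite{PK} describe levels of nested knowledge by the subword order; our words $hg$ and $hh$ are chosen incomparable in that order. Appendix~\ref{app:abstract} uses Pratt's elimination of types \cite{Pra} and the standard simulation of one arbitrary relation by two transitive ones.

\subsection{Other non-axiomatisable logics}
$\Pi^1_1$-completeness is known for certain logics of common knowledge and time \cite{HV} and for iterated announcements \cite{MM}. LiP has neither temporal nor dynamic operators. Medvedev's logic, another logic of a fixed family of finite-set frames, was recently shown undecidable \cite{AK,Paw}. Its set of validities is co-recursively enumerable, and our proofs do not use that result.

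\section{Conclusion}
\subsection{Assessment}
For the basic term language, the abstract semantics of LiP is decidable in exponential time, and it is complete for that class. The concrete semantics validates strictly more, and with two or more agents the difference cannot be made up by any recursively enumerable set of axioms. An effective adequacy theorem for interacting agents therefore has to admit models beyond the full space of histories, as Kramer's does.

\subsection{Future work}
We leave open the exact degree of $\LiPc$ for two agents, which is $\Pi^0_1$-hard and in $\Pi^1_1$. We have also not treated encryption, or the instant proofs of \cite{KraNM}.

\begin{thebibliography}{99}
\bibitem{AK} R.~N. Almeida and S.~B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.
\bibitem{CM} K.~M. Chandy and J.~Misra. How processes learn. \emph{Distributed Computing} 1, 1986.
\bibitem{FL} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput. System Sci.} 18, 1979.
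\bibitem{GK} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM J. Comput.} 28(3):970--983, 1999.
\bibitem{HM} J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in a distributed environment. \emph{J. ACM} 37, 1990.
\bibitem{HV} J.~Y. Halpern and M.~Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. \emph{J. Comput. System Sci.} 38, 1989.
\bibitem{HR} M.~Herlihy and S.~Rajsbaum. The decidability of distributed decision tasks. In \emph{Proc. STOC}, 1997.
\bibitem{HS} M.~Herlihy and N.~Shavit. The topological structure of asynchronous computability. \emph{J. ACM} 46, 1999.
\bibitem{Hig} G.~Higman. Subgroups of finitely presented groups. \emph{Proc. Roy. Soc. London Ser. A} 262, 1961.
\bibitem{Kra} S.~Kramer. A logic of interactive proofs (formal theory of knowledge transfer). arXiv:1201.3667, 2012. We follow the revised version, with input histories and combinator constants.
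\bibitem{KraNM} S.~Kramer. Logic of non-monotonic interactive proofs (formal theory of temporary knowledge transfer). arXiv:1208.1842, 2012.
\bibitem{LOS} D.~Lehnherr, Z.~Ognjanovi\'c and T.~Studer. A logic of interactive proofs. arXiv:2109.00775, 2021.
\bibitem{LS} R.~C. Lyndon and P.~E. Schupp. \emph{Combinatorial Group Theory}. Springer, 1977.
\bibitem{MM} J.~S. Miller and L.~S. Moss. The undecidability of iterated modal relativization. \emph{Studia Logica} 79, 2005.
\bibitem{PK} R.~Parikh and P.~Krasucki. Levels of knowledge in distributed systems. \emph{S\=adhan\=a} 17, 1992.
\bibitem{Paw} P.~Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.
\bibitem{Pra} V.~R. Pratt. Models of program logics. In \emph{Proc. FOCS}, 1979.
\bibitem{Rog} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
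\bibitem{Spa} E.~Spaan. \emph{Complexity of Modal Logics}. PhD thesis, University of Amsterdam, 1993.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:abstract}}\label{app:abstract}
\subsection{Upper bound and finite models}
An \emph{index} is a triple $i=(M,a,G)$ with $a\in G\subseteq\A$; we write $\Box_i\psi$ for $\pf{M}{a}{G}\psi$. The modalities with communities $\C$ and $\C\cup\{a\}$ are provably equivalent \cite[Theorem~2.23]{Kra}, so we may assume that the input formula $\phi$ uses only indices. We decide whether $\phi$ is consistent.

\paragraph{Inheritance.}
Put $(N,b,H)\preceq(M,a,G)$ if $H\subseteq G$ and there is a term $L$ with $\sign{L}{a}\in\cl_b(N)$ and $M\in\cl_a(L)$. This relation is reflexive. It is decidable in polynomial time by Fact~\ref{fact:prime}: for $a=b$ it suffices to try $L=N$, and for $a\neq b$ the term $\sign{L}{a}$ must be a subterm of $N$. For $j=(N,b,H)$ we have
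\begin{equation}\label{eq:inh}
\vdash\Box_j\,\knows{b}{N},\qquad\text{and}\qquad\vdash\Box_i\psi\to\Box_j(\psi\land\Box_i\psi)\quad\text{if }j\preceq i.
\end{equation}
To see this, note that $M'\in\cl_a(M)$ implies $\vdash\knows{a}{M}\to\knows{a}{M'}$ by the term axioms. The first law follows from authentic knowledge, $\vdash\pf{\sign{N}{b}}{b}{H}\knows{b}{N}$ \cite[Theorem~2.14]{Kra}, by antitonicity. For the second, let $i=(M,a,G)$ and $\theta:=\psi\land\Box_i\psi$. Each formula in the list
\[
\Box_i\psi,\quad \pf{M}{a}{G}\theta,\quad \pf{L}{a}{G}\theta,\quad \pf{\sign{L}{a}}{b}{G}\theta,\quad \pf{N}{b}{G}\theta,\quad \pf{N}{b}{H}\theta
\]
provably implies the next. The reasons are, in order, $\vdash\Box_i\psi\to\Box_i\Box_i\psi$ \cite[Theorem~2.27]{Kra}, antitonicity, peer review with epistemic truthfulness, antitonicity, and group decomposition.

\paragraph{Types.}
Let $T$ be the subterm closure of the agent names, the terms in $\phi$, and the terms $\sign{M}{a}$ for the indices $(M,a,G)$ in $\phi$. Let $\Omega$ be a tuple listing $T$. Let $\Phi$ consist of the subformulas of $\phi$ and the atoms $\knows{a}{M}$ with $a\in\A$ and $M\in T$; it has $O(|\phi|)$ members. For $w\subseteq\Phi$ put $T_a(w):=\{M\mid\knows{a}{M}\in w\}$. We call $w$ a \emph{type} if
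\begin{enumerate}
\item it respects the negations and conjunctions in $\Phi$;
\item $T\cap\cl_a(T_a(w))=T_a(w)$, and $\sign{M}{a}\in T_b(w)$ implies $M\in T_a(w)$;
\item $\Box_{(M,a,G)}\psi\in w$ and $M\in T_a(w)$ imply $\psi\in w$.
\end{enumerate}
A type is \emph{full} if $T_a(w)=T$ for all $a$. Put $\Kn_a(w):=\M$ if $w$ is full, and $\Kn_a(w):=\cl_a(T_a(w))$ otherwise. In both cases $T\cap\Kn_a(w)=T_a(w)$, and
\begin{equation}\label{eq:typeattr}
\sign{L}{a}\in\Kn_b(w)\quad\text{implies}\quad L\in\Kn_a(w).
\end{equation}
This is clear if $w$ is full or $a=b$. Otherwise $\sign{L}{a}$ is $b$-prime, so it lies in $T$ and hence in $T_b(w)$, and (2) applies.

Put $N^b:=N$ if $N\in\cl_b(T)$, and $N^b:=\Omega$ otherwise. For an arbitrary index $j=(N,b,H)$ define
\begin{gather*}
w^j:=\{\psi,\ \Box_i\psi\mid\Box_i\psi\in w,\ (N^b,b,H)\preceq i\},\\
w\mathrel{R_j}w'\quad\text{:iff}\quad N\in\Kn_b(w')\text{ and }w^j\subseteq w',
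\end{gather*}
and let $R_{N,b}^{\C}:=R_{(N,b,\C\cup\{b\})}$. By the choice of $T$,
\begin{equation}\label{eq:omega}
(\Omega,b,H)\preceq(M,a,G)\quad\text{whenever $(M,a,G)$ occurs in $\phi$ and $H\subseteq G$.}
\end{equation}
Let $W$ be the largest set of types such that for each $w\in W$:
\begin{enumerate}
\item[(E1)] if $\Box_i\psi\in\Phi\setminus w$, there is $w'\in W$ with $w\mathrel{R_i}w'$ and $\psi\notin w'$;
\item[(E2)] for each $b$, there is a full $w'\in W$ with $w^{(\Omega,b,\{b\})}\subseteq w'$.
\end{enumerate}
Repeatedly deleting the types that violate a condition computes $W$ in time $2^{O(|\phi|)}$.

\paragraph{Consistent types survive.}
For each maximal consistent set $\Theta$, the \emph{trace} $w:=\Theta\cap\Phi$ is a type, by the term axioms, \eqref{eq:attr} and epistemic truthfulness. We show that the set of traces satisfies (E1) and (E2), and so is included in $W$.

For (E1), extend $\{\theta\mid\Box_i\theta\in\Theta\}\cup\{\neg\psi\}$, which is consistent by normality, to a maximal consistent set. Its trace is an $R_i$-successor of $w$ by \eqref{eq:inh}, since the term of $i$ lies in $T$.

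For (E2), let $N$ be a tuple of all $\sign{\Omega}{a}$ with $a\in\A$, and let $j:=(N,b,\{b\})$. By proof consistency, $\{\theta\mid\Box_j\theta\in\Theta\}$ extends to a maximal consistent set. This set contains $\knows{b}{N}$, so its trace is full by \eqref{eq:attr}. Taking $L:=\Omega$ shows that $j\preceq(M,a,G)$ for each index $(M,a,G)$ of $\phi$ with $b\in G$. So the trace includes $w^{(\Omega,b,\{b\})}$ by \eqref{eq:inh}.

\paragraph{$W$ is an abstract model.}
Condition (A1) follows from \eqref{eq:typeattr}. Condition (A3) follows from (E2), because $w^{(N,b,H)}\subseteq w^{(\Omega,b,\{b\})}$ by \eqref{eq:omega}. Condition (A5) holds because enlarging $H$ shrinks $w^{(N,b,H)}$.

For (A2), let $N\in\Kn_b(w)$. Then $N^b\in\Kn_b(w)$, since $w$ is full or $N^b=N$. Suppose $\Box_i\psi\in w$ and $(N^b,b,H)\preceq i=(M,a,G)$. Then $M\in\Kn_a(w)$ by \eqref{eq:typeattr}, so $\psi\in w$ by clause (3) for types. Hence $w^{(N,b,H)}\subseteq w$.

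For (A4), let $b,c\in H$. It suffices to show, for each index $i=(M,a,G)$ of $\phi$, that
\[
(N^b,b,H)\preceq i\quad\text{implies}\quad((\sign{N}{b})^c,c,H)\preceq i,
\]
for then the first step passes on each boxed formula that the second step uses. If $\sign{N}{b}\notin\cl_c(T)$, this is \eqref{eq:omega}. Otherwise $N\in\cl_b(T)$: for $c=b$ by closure, and for $c\neq b$ because $\sign{N}{b}\in T$. So neither term is replaced by $\Omega$. Let $L$ witness the premise. If $a\neq b$, then $\sign{L}{a}$ is a subterm of $N$, and $L$ witnesses the conclusion. If $a=b$, then $M\in\cl_b(N)$, and $N$ witnesses it.

For (A6), suppose that $N\in\Kn_b(w)$ implies $N'\in\Kn_b(w)$ for all $w\in W$. It suffices to show $(N')^b\in\cl_b(N^b)$, since then $w^{(N',b,H)}\subseteq w^{(N,b,H)}$. This is clear if $T\subseteq\cl_b(N^b)$. Otherwise $N^b=N\in\cl_b(T)$. Take a concrete state realising the constant family $\{N\}$, with any valuation. By soundness its theory is maximal consistent, so its trace $w$ lies in $W$. We have $T_b(w)=T\cap\cl_b(N)\neq T$, so $w$ is not full. As $\pr_b(N)\subseteq T$, we get $\Kn_b(w)=\cl_b(N)$. Hence $N'\in\cl_b(N)\subseteq\cl_b(T)$, as required.

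\paragraph{Conclusion.}
Make each variable true at the types that contain it. By induction, a formula of $\Phi$ is true at $w\in W$ if and only if it lies in $w$; the modal step uses the reflexivity of $\preceq$ in one direction and (E1) in the other. If $\phi$ is consistent, it lies in a trace and so in a member of $W$. If it lies in a member of $W$, it is true in an abstract model and so is consistent. This gives the algorithm and the bound on models.

\subsection{Lower bound}\label{app:lower}
The following problem is EXPTIME-hard \cite{FL,Spa}: given formulas $\eta,\theta$ of basic modal logic, is there a Kripke model in which $\theta$ holds everywhere and $\eta$ somewhere? Put $\kappa:=\knows{m}{\Kc{m}}$. Let ${}^*$ fix variables, commute with the Boolean connectives, and satisfy
\[
(\Box\psi)^*:=\pf{\Kc{m}}{m}{\emptyset}\,\pf{\Sc{m}}{m}{\emptyset}(\kappa\lor\psi^*).
\]
We claim that the answer is positive if and only if
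\[
\zeta:=\neg\kappa\land\eta^*\land\pf{m}{m}{\emptyset}(\kappa\lor\theta^*)
\]
is true somewhere in an abstract model. By the previous subsection, this is the same as $\neg\zeta\notin\LiP$. Since EXPTIME is closed under complement, the claim finishes the proof.

Suppose $\zeta$ holds at $w$. The relation $R:=R_{m,m}^{\emptyset}$ is reflexive by (A2) and transitive by (A4)--(A6). By (A6) it includes $R_0:=R_{\Kc{m},m}^{\emptyset}$ and $R_1:=R_{\Sc{m},m}^{\emptyset}$. Take the $R$-successors of $w$ at which $\kappa$ fails, related by an $R_0$-step followed by an $R_1$-step. By induction, $\psi$ holds at a point of this Kripke model exactly when $\psi^*$ holds there in the abstract model. So $\theta$ holds everywhere and $\eta$ holds at $w$.

Conversely, take such a Kripke model, with worlds $U$ and relation $E$. Use the states $(v,0)$ and $(v,1)$, for $v\in U$, and a state $\infty$. For all $a$ put
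\[
\Kn_a(v,0):=\cl_a(\Kc{m}),\qquad\Kn_a(v,1):=\cl_a(\Sc{m}),\qquad\Kn_a(\infty):=\M.
\]
Let $R_{M,a}^{\C}$ consist of the pairs $(w,\infty)$ for all states $w$, together with
\begin{itemize}
\item all pairs of states other than $\infty$, if $\pr_a(M)=\emptyset$;
\item the pairs $((v,0),(v,0))$ and $((v,1),(v,0))$, if $\pr_a(M)=\{\Kc{m}\}$;
\item the pairs $((v,1),(v,1))$, and $((v,0),(v',1))$ for $v\mathrel{E}v'$, if $\pr_a(M)=\{\Sc{m}\}$;
\item nothing else, otherwise.
\end{itemize}
Each of these four relations is serial and transitive, leads only to states where $a$ knows $M$, and is reflexive at those states. Inclusions between the four sets of such states are matched by inclusions between the relations. This gives (A2), (A3), (A5), (A6), and also (A1) and (A4) for $b=a$. For $b\neq a$, the term $\sign{M}{a}$ is $b$-prime, so its relation leads only to $\infty$, whose sole successor is $\infty$. This gives the rest of (A1) and (A4).

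Give $(v,1)$ the valuation of $v$. The states reached from $(v,1)$ by an $R_0$-step and an $R_1$-step at which $\kappa$ fails are exactly the $(v',1)$ with $v\mathrel{E}v'$. So $\psi^*$ holds at $(v,1)$ if and only if $\psi$ holds at $v$. Hence $\zeta$ holds at $(v,1)$ for any $v$ satisfying $\eta$. \qed

\section{Singleton society}\label{app:single}
\begin{proof}[Proof of Theorem~\ref{thm:concrete}(1)]
If $\A=\{m\}$, the only $m$-primes are $\Kc{m}$ and $\Sc{m}$. So there are four views, each with infinitely many states. The atom $\knows{m}{M}$ holds at $s$ if and only if $[M]\subseteq\view(s)$, and $s\mathrel{R_{M,m}^{\C}}s'$ if and only if $\view(s)\cup[M]\subseteq\view(s')$.

Suppose $\phi$ is true at some state. Keep this state, one state of each view, and, for each view and each subformula that is false at some state of that view, one such state. By induction, all subformulas keep their truth values in the resulting submodel, which has $O(|\phi|)$ states.

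Conversely, take any finite set of points with views and a valuation, in which each of the four views occurs, and interpret formulas by the same clauses. There is a view-preserving surjection from $\St$ onto it, and pulling the valuation back along it preserves truth. So satisfiability is in NP. It is NP-hard because the language includes classical propositional logic.
\end{proof}

\end{document}
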